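# DIMENSION-FREE CAPACITY BOUNDS FOR THE LONG-TERM GROWTH RATE OF A PORTFOLIO WITH FIXED AND PROPORTIONAL TRANSACTION COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a logarithmic investor in a Black–Scholes market with constant coefficients and no borrowing or short selling. Each trade costs a fixed fraction of wealth, in addition to proportional costs. We bound the resulting loss of growth rate from both sides in terms of a capacity, which is computed by a convex quadratic program. When the proportional costs do not exceed the fixed cost, and in particular in the Morton–Pliska model, the bounds agree up to a universal constant factor. This holds for every dimension, drift, covariance matrix, and size of the fixed cost. Periodic rebalancing to the solution of the quadratic program then attains the minimal loss up to a universal factor. For an arbitrary proportional cost common to all stocks, the same conclusions hold with a factor that depends on the costs but not on the market. The proof rests on a dimension-free theorem about Gaussian mixtures.

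*Keywords:* Portfolio optimization; transaction cost; impulse control; capacity; reverse hypercontractivity

*2020 Mathematics Subject Classification:* Primary 91G10; Secondary 93E20; 60E15

## 1. Introduction

In Merton's frictionless market [15], the optimal growth rate $\rho_0$ is the value of a quadratic program. Morton and Pliska [16] charged a fixed fraction of wealth for each trade, which turns the problem into one of impulse control. With both fixed and proportional costs, Irle and Sass [10] solved the case of one stock explicitly. Tamura [21] treated $d$ stocks and costs that need not be small. Assuming that the assets have distinct growth rates, he obtained an optimal strategy from an ergodic quasivariational inequality (QVI) in $d$ variables. That result leaves open how large the optimal growth rate $\rho$ is, and whether a simple strategy comes close to it.

For several stocks these questions have been studied mainly by fixing the market and letting the costs tend to zero. The loss $\rho_0-\rho$ then typically behaves like the square root of a fixed cost (Atkinson and Wilmott [4], Altarovici *et al.* [1]) or the power $2/3$ of a proportional cost (Possamaï *et al.* [18]). Ekren *et al.* [7] and Ando and Fukasawa [3] analysed rebalancing at preset dates in small-cost and high-frequency limits. For one stock, see also Rogers [20] and Christensen and Wittlinger [6]. The small-cost expansions are not uniform in the market. In Section 6 we shall see that the square-root law fails for $d$ independent identical stocks once the fixed cost is much larger than $1/d$.

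Here we obtain bounds that are uniform over all markets. Let $b_i$ and $\sigma_i$ be the expected return and the volatility vector of asset $i$, the bond included. Put
$$
q(t)=2\rho_0t+\log\min_{p}\sum_{i,j}p_ip_j\,e^{t(\sigma_i\cdot\sigma_j-b_i-b_j)},\qquad 
\Lambda(x)=\inf_{t>0}\frac{x+q(t)}{t},
$$
where $p$ ranges over probability vectors. Thus $e^{-q(t)}$ is the reciprocal of a minimal energy, that is, a capacity (a 'maximum diversity' in the language of [14]). Let $K$ be the fixed cost and $\kappa$ the round-trip proportional cost of each stock, both on a logarithmic scale. We prove that
$$
c\,\Lambda\big(K+\min\{\kappa,\kappa^2\}\big)\le\rho_0-\rho\le\Lambda(K+\kappa)\tag{1.1}
$$
with a universal constant $c>0$. The upper bound comes from rebalancing to the minimizing $p$ at equally spaced dates.

If $\kappa\le K$ or $\kappa\ge1$, the two sides of (1.1) agree up to a universal factor. In these cases a quadratic program and a scalar search determine the order of the loss, and continuous monitoring of the portfolio improves on a calendar rule by only a bounded factor. No assumption on the drifts or on the covariance matrix is needed.

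There are two limitations. The constant $c$ given by the proof is very small. Moreover, when $K\ll\kappa\ll1$ we determine the loss only within a factor of order $\min\{\kappa/K,\kappa^{-1/2}\}$, although still uniformly in the market. For $K=0$ and $\kappa\to0$, neither $\kappa^2$ nor $\kappa$ in (1.1) can be improved in order.

Measured in units of Merton's portfolio, a buy-and-hold portfolio is essentially the likelihood ratio of a Gaussian mixture. In this way $q$ is related to the second moment bound of Gaussian signal detection [9]. The closest earlier result on that side is due to Zheng and Wang [22, Theorem 2]. They used a Gaussian reverse Hölder inequality to compare the minimal second moment with the maximal Hellinger affinity. We use a version of their inequality for large costs.

For small costs such an inequality is not enough. A small Hellinger distance may be carried by rare events, and an investor who watches the market can avoid those events cheaply. Our main step, Theorem 4.1, needs only typical behaviour. Suppose that a mixture likelihood is within $\varepsilon$ of $1$ with probability $3/4$. Then, after deleting mixing mass $O(\varepsilon)$ and shortening time by a constant factor, its variance is $O(\varepsilon^2)$. Comparisons of divergences between general Gaussian mixtures [11], [12] have constants that depend on the size of the means. Ours depend neither on the means nor on the dimension.

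Section 2 contains the model and the main theorem. The upper bound is proved in Section 3, the theorem on mixtures in Section 4, and the lower bound in Section 5. Section 6 gives an explicit example and discusses sharpness. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants.

## 2. Formulation of the problem and the main theorem

Let $W$ be an $m$-dimensional Brownian motion with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. The prices follow
$$
dS^i_t=S^i_t\,(b_i\,dt+\sigma_i\cdot dW_t),\qquad 0\le i\le d.
$$
Asset $0$ is the bond, so $b_0=r$ and $\sigma_0=0$. The other constants $b_i\in\mathbb R$ and $\sigma_i\in\mathbb R^m$ are arbitrary.

Let $Y^i_t\ge0$ be the amount held in asset $i$, taken right continuous. Set $V_t=\sum_iY^i_t$, with $V_0>0$. The weights $h_t=Y_t/V_t$ lie in the simplex $\Delta=\{h\in\mathbb R_+^{d+1}:\sum_ih^i=1\}$.

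### 2.1. Transaction costs

We use the costs of [21]. Fix $0\le c_0<1$, $\lambda_i\ge0$, and $0\le\mu_i<1$.

**Definition 2.1.** A strategy consists of stopping times $\tau_n\uparrow\infty$, strictly increasing while finite, and $\mathcal F_{\tau_n}$-measurable trades $\eta_n\in\mathbb R^d$. At $\tau=\tau_n$ the holdings become
$$
Y^i_\tau=(1-c_0)(Y^i_{\tau-}+\eta^i_n),\qquad i\ge1,
$$
$$
Y^0_\tau=(1-c_0)\Big(Y^0_{\tau-}-\sum_{i\ge1}\big((1+\lambda_i)\eta^i_{n,+}-(1-\mu_i)\eta^i_{n,-}\big)\Big),
$$
and they must remain nonnegative. The optimal growth rate $\rho$ is the supremum of $\liminf_{T\to\infty}T^{-1}\mathrm E\log V_T$ over all strategies.

Put
$$
K=-\log(1-c_0),\qquad \kappa_i=\log\frac{1+\lambda_i}{1-\mu_i},
$$
$$
\underline\kappa=\min_i\kappa_i,\qquad\bar\kappa=\max_i\kappa_i,\qquad\hat\kappa=\min\{\underline\kappa,1\}.
$$
From now on we value stock $i$ at its mid price $\sqrt{(1+\lambda_i)(1-\mu_i)}\,S^i$. This changes $V$ by a bounded factor and leaves $\rho$ unchanged. It allows us to assume that $1+\lambda_i=e^{\kappa_i/2}$ and $1-\mu_i=e^{-\kappa_i/2}$.

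Let $k_n=\log(V_{\tau_n-}/V_{\tau_n})$ denote the cost of the $n$th trade.

**Lemma 2.1.** (i) *Every $p\in\Delta$ can be reached from every $h\in\Delta$ by one trade.*

(ii) *We have $K+\frac18\hat\kappa\|h_{\tau_n}-h_{\tau_n-}\|_1\le k_n\le K+\bar\kappa$.*

(iii) *In each trade, before the fixed cost is charged, the sum of the increases of the $d+1$ holdings is at most $e^{-\underline\kappa/2}$ times the sum of the decreases.*

*Proof.* Normalize the holdings before the trade to be $h\in\Delta$. Let $Y$ be the holdings after the trade but before the fixed cost, and let $w=\sum_iY^i$. Then $k_n=K-\log w$ and
$$
1-w=\Gamma(\eta):=\sum_{i\ge1}\big((e^{\kappa_i/2}-1)\eta^i_++(1-e^{-\kappa_i/2})\eta^i_-\big).
$$

The continuous function $w\mapsto w-1+\Gamma((wp_i-h^i)_{i\ge1})$ is negative at $0$ and nonnegative at $1$. A zero of it gives a trade with $Y=wp$, which proves (i).

Purchases total at most $w$ and sales at most $1$. Hence $1-w\le(e^{\bar\kappa/2}-1)w+1-e^{-\bar\kappa/2}$, that is, $w\ge e^{-\bar\kappa}$. Also,
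$$
1-w\ge\tfrac13\hat\kappa\|\eta\|_1,\qquad \|Y/w-h\|_1\le2(1-w)+2\|\eta\|_1 .
$$
Therefore $\hat\kappa\|Y/w-h\|_1\le8(1-w)\le-8\log w$, which proves (ii).

Finally,
$$
Y^0-h^0+e^{\underline\kappa/2}\sum_i\eta^i_+\le e^{-\underline\kappa/2}\sum_i\eta^i_- .
$$
This implies (iii) for either sign of $Y^0-h^0$. ∎

### 2.2. Merton's portfolio as numéraire

For $h\in\Delta$ write $b(h)=\sum_ih^ib_i$, and use the same notation for other families indexed by the assets. Let $\pi\in\Delta$ maximize $g(h)=b(h)-\frac12|\sigma(h)|^2$, and set $\rho_0=g(\pi)$. We study the *loss*
$$
\ell=\rho_0-\rho .
$$

Let $V^*$ be the frictionless wealth with constant weights $\pi$ and $V^*_0=1$. Define
$$
v_i=\sigma_i-\sigma(\pi),\qquad\delta_i=b(\pi)-b_i+\sigma(\pi)\cdot v_i,\qquad X^i_t=\exp\big(v_i\cdot W_t-\tfrac12|v_i|^2t\big).
$$
The derivative of $g$ at $\pi$ towards the $i$th vertex is $-\delta_i$, so $\delta_i\ge0$. Direct calculation gives
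$$
S^i_t/V^*_t=S^i_0\,e^{-\delta_it}X^i_t,
$$
$$
A_{ij}:=\sigma_i\cdot\sigma_j-b_i-b_j+2\rho_0=v_i\cdot v_j+\delta_i+\delta_j,
$$
$$
h^\top Ah=|v(h)|^2+2\delta(h)=2(\rho_0-g(h)).\tag{2.1}
$$
On a given horizon $[0,T]$, let $\mathrm P_i$ be the probability measure with density $X^i_T$. Under $\mathrm P_i$, the process $W_t-v_it$ is a Brownian motion.

Normalize $V_0=1$ after any trade at time $0$. By Itô's formula,
$$
\frac{V_t}{V^*_t}=U_t\exp\Big(-\sum_{0<\tau_n\le t}k_n\Big),\qquad U_t=\exp\Big(\int_0^tv(h_s)\cdot dW_s-\frac12\int_0^th_s^\top Ah_s\,ds\Big).\tag{2.2}
$$
Thus $\mathrm E\log V_T=\rho_0T-\mathrm EL_T$, where
$$
L_T=\frac12\int_0^Th_s^\top Ah_s\,ds+\sum_{0<\tau_n\le T}k_n
$$
is nondecreasing in $T$.

**Lemma 2.2.** *Fix $T>0$. Suppose that $\mathrm EL_T\ge y$ for every strategy with deterministic $h_0$, on every filtered space as above. Then $\ell\ge y/T$.*

*Proof.* Take the regular conditional law, given $\mathcal F_{jT}$, of the Brownian increments, holdings, and trades after time $jT$. Under this law we have a strategy with deterministic initial weights. Hence $\mathrm E[L_{(j+1)T}-L_{jT}]\ge y$. Now sum over $j$. ∎

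### 2.3. The capacity and the main theorem

**Definition 2.2.** For $p\in\Delta$ and $t,x\ge0$, let
$$
q_p(t)=\log\sum_{i,j}p_ip_je^{tA_{ij}},\qquad q(t)=\min_{p\in\Delta}q_p(t),\qquad\Lambda(x)=\inf_{t>0}\frac{x+q(t)}t .
$$

The matrix $(e^{tA_{ij}})$ is the Gram matrix of the random variables $e^{\delta_it}X^i_t$. So $q(t)$ is found by a convex quadratic program.

Each $q_p$ is convex and vanishes at $0$, and $q_p(t)\ge t\,p^\top Ap\ge0$. Hence $q$ is continuous and nonnegative, and $q(t)/t$ is nondecreasing. Since $q_\pi'(0)=0$, we have $\Lambda(0)=0$. The function $\Lambda$ is nondecreasing, and
$$
\Lambda(ax)\le a\Lambda(x)\qquad\text{for }a\ge1.\tag{2.3}
$$

If $q\equiv0$, then $\Lambda\equiv0$, and Section 3 shows that $\ell=0$. We leave this trivial case aside. Then, for each $x>0$, there is a unique $t_x$ with $q(t_x)=x$. Considering $t\le t_x$ and $t\ge t_x$ separately gives
$$
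x/t_x\le\Lambda(x)\le2x/t_x.\tag{2.4}
$$

**Theorem 2.1.** *There is a universal constant $c>0$ such that, for all $d$, $m$, $(b_i)$, $(\sigma_i)$, and all costs in Definition 2.1,*
$$
c\,\Lambda\big(K+\min\{\underline\kappa,\underline\kappa^2\}\big)\le\ell\le\Lambda(K+\bar\kappa).\tag{2.5}
$$
*Moreover, the following statements hold.*

(a) *Let $t>0$ and let $p$ attain $q(t)$. Rebalancing to $p$ at the times $0,t,2t,\dots$ yields a growth rate of at least $\rho_0-(K+\bar\kappa+q(t))/t$.*

(b) *For $0<x\le4$,*
$$
\ell\ge c\min\Big\{1,\frac{K+\hat\kappa\sqrt x}{x}\Big\}\Lambda(x).
$$

We call the strategy in (a) with $t=t_{K+\bar\kappa}$ the *calendar strategy*. By (2.4), it loses at most $2\Lambda(K+\bar\kappa)$.

**Corollary 2.1.** (i) *If $K>0$ and $\bar\kappa\le K$, then*
$$
\ell\asymp K/t_K,
$$
*and the calendar strategy loses at most $C\ell$.*

(ii) *If all $\kappa_i$ equal $\kappa>0$, then $\Lambda(K+\kappa)$ and the loss of the calendar strategy both lie between $\ell$ and $C(1+\min\{\kappa/K,\kappa^{-1/2}\})\ell$.*

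(iii) *Fix $K$ and a common value $\kappa$ of the $\kappa_i$, with $K+\kappa>0$. Along any sequence of markets, $\ell\to0$ if and only if $q(t)\to0$ for every $t$.*

*Proof.* Part (i) follows from (2.3)–(2.5), and so does (ii) when $\kappa\le K$ or $\kappa\ge1$. If $K<\kappa<1$, use (b) with $x=K+\kappa$.

For (iii), (2.3)–(2.5) show that $\ell\to0$ if and only if $t_1\to\infty$. We have $q(t)\le t/t_1$ for $t\le t_1$, and $q(t)<1$ implies $t<t_1$. This gives the claim. ∎

## 3. Periodic rebalancing

The next lemma bounds the loss of a buy-and-hold portfolio by its energy. The proof uses Föllmer's drift [8], in the manner of Lehec [13].

**Lemma 3.1.** *For every $p\in\Delta$ and $t>0$,*
$$
-\mathrm E\log\sum_ip_ie^{-\delta_it}X^i_t\le q_p(t).
$$

*Proof.* Let $Z_s=\sum_ip_iX^i_s$, and let $\mathrm Q$ have density $Z_t$. The weights $w^i_s=p_iX^i_s/Z_s$ are $\mathrm Q$-martingales. So $u_s=v(w_s)$ is a bounded $\mathrm Q$-martingale. Since $dZ=Z\,u\cdot dW$, the process $B_s=W_s-\int_0^su_{s'}\,ds'$ is a $\mathrm Q$-Brownian motion, and
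$$
H:=\mathrm E_{\mathrm Q}\log Z_t=\frac12\int_0^t\mathrm E_{\mathrm Q}|u_s|^2ds .
$$
Jensen's inequality with the weights $w_t$ gives
$$
\log\sum_ip_ie^{v_i\cdot B_t-|v_i|^2t/2-\delta_it}\ge\log Z_t-u_t\cdot\int_0^tu_s\,ds-t\,\delta(w_t).
$$
Take $\mathrm Q$-expectations and use $\mathrm E_{\mathrm Q}[u_t\cdot u_s]=\mathrm E_{\mathrm Q}|u_s|^2$. We obtain
$$
\mathrm E\log\sum_ip_ie^{-\delta_it}X^i_t\ge H-2H-t\,\delta(p).
$$
On the other hand,
$$
H=\sum_ip_i\mathrm E_i\log Z_t\le\sum_ip_i\log\sum_jp_je^{tv_i\cdot v_j}.
$$
Since $\delta_j\ge0$, it follows that
$$
H+t\,\delta(p)\le\sum_ip_i\log\sum_jp_je^{tA_{ij}}\le q_p(t).\qquad∎
$$

*Proof of Theorem 2.1(a) and of the upper bound in (2.5).* The strategy is admissible by Lemma 2.1(i). By (2.2), Lemma 3.1, and Lemma 2.1(ii), $\mathrm EL$ increases by at most $q(t)+K+\bar\kappa$ in each period. This proves (a). Taking the infimum over $t$ gives the upper bound. ∎

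## 4. Gaussian mixtures with small typical fluctuations

In this section the horizon is $1$ and the vectors $v_i$ are arbitrary. Let $a_i\ge0$ with $\sum_ia_i\le1$, and write
$$
Z_s=\sum_ia_iX^i_s,\qquad a(J)=\sum_{i\in J}a_i,\qquad Z^J_s=\sum_{i\in J}a_iX^i_s .
$$

**Theorem 4.1.** *Let $\varepsilon>0$ and suppose that $\mathrm P(|Z_1-1|\ge\varepsilon)\le\frac14$. Then the following statements hold.*

(i) *$\mathrm E|Z_1-1|\le C\varepsilon$. In particular, $1-\sum_ia_i\le C\varepsilon$.*

(ii) *If $D\in\mathcal F_1$ and $\mathrm P(D)\le\frac1{16}$, then $a(\{i:\mathrm P_i(D)>\frac14\})\le C\varepsilon$.*

(iii) *There is a set $I$ of indices with $a(I^c)\le C\varepsilon$ such that, for every $J\subset I$,*
$$
\sum_{i,j\in J}a_ia_j\big(e^{v_i\cdot v_j/16}-1\big)\le C\big(\varepsilon+a(J^c)\big)^2 .
$$

We use three classical facts about the standard Gaussian measure $\gamma$ on $\mathbb R^m$.

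- Prékopa [19]: $\gamma(\theta O+(1-\theta)O')\ge\gamma(O)^\theta\gamma(O')^{1-\theta}$ for convex sets $O,O'$ and $0<\theta<1$.
- Anderson [2]: $\gamma(O-v)\le\gamma(O)$ for every $v$, if $O$ is convex and $O=-O$.
- Borell's reverse hypercontractivity [5], with exponents $\frac12$ and $-1$: if $x$ and $y$ are jointly Gaussian standard vectors with $\mathrm E[xy^\top]=\frac12\mathrm{Id}$, and $u\ge0$, then
$$
\mathrm E\Big[\frac1{\mathrm E[u(x)\mid y]}\Big]\le\Big(\mathrm E\sqrt{u(x)}\Big)^{-2}.\tag{4.1}
$$

After centring and scaling, (4.1) applies under each $\mathrm P_i$ to the pair $W_t,W_{4t}$, in either order. Note also that the conditional law of $W_t$ given $W_{4t}$ is the same under $\mathrm P_i$ as under $\mathrm P$.

For matrices, $\|\cdot\|$ is the Hilbert–Schmidt norm and $\preceq$ is the positive semidefinite order. Recall that $0\preceq M\preceq M'$ implies both $\|M\|\le\|M'\|$ and $M^{1/2}\preceq M'^{1/2}$.

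### 4.1. Three lemmas

The first lemma is a simple case of the principle that convex functions of Gaussian vectors have light lower tails; compare [17].

**Lemma 4.1.** *Under the hypothesis of Theorem 4.1, $\mathrm E\exp\{(1-Z_1)/(4\varepsilon)\}\le C$.*

*Proof.* Since $Z_1$ is a convex function of $W_1$, its distribution function $F$ is log-concave. For real $k\ge0$ we therefore have
$$
F(1-\varepsilon)^{k+1}\ge F(1-\varepsilon-2k\varepsilon)\,F(1+\varepsilon)^k .
$$
As $F(1-\varepsilon)\le\frac14$ and $F(1+\varepsilon)\ge\frac34$, this gives $F(1-\varepsilon-2k\varepsilon)\le3^{-k}$. The claim follows because $\log3>\frac12$. ∎

The second lemma shows that a test can detect only a small part of the mixture.

**Lemma 4.2.** *For every $D\in\mathcal F_1$,*
$$
\sum_ia_i\big(\mathrm P_i(D)-2\mathrm P(D)\big)_+\le\mathrm E(1-Z_1)_+ .
$$

*Proof.* Let $J=\{i:\mathrm P_i(D)>2\mathrm P(D)\}$. The event $\{Z^J_1\le2a(J)\}$ has the form $\{W_1\in O\}$ with $O$ convex. Put $O'=O\cap(-O)$. The left-hand side equals
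$$
\begin{aligned}
\mathrm E[(Z^J_1-2a(J))1_D]&\le\mathrm E[(Z^J_1-2a(J))1_{\{W_1\notin O\}}]\\
&=\sum_{i\in J}a_i\big(\mathrm P_i(W_1\notin O)-2\mathrm P(W_1\notin O)\big)\\
&\le\sum_{i\in J}a_i\big(\mathrm P_i(W_1\notin O')-\mathrm P(W_1\notin O')\big).
\end{aligned}
$$
By Anderson's inequality, the last summand is nonnegative for every index $i$. So we may extend the sum to all indices. It then equals $\mathrm E[(\mathrm EZ_1-Z_1)1_{\{W_1\in O'\}}]$, which is at most $\mathrm E(1-Z_1)_+$. ∎

The third lemma removes a truncation at the price of shortening time. It is a matrix-valued relative of the argument in [22].

**Lemma 4.3.** *For $i$ in a set $I$, let $B_i\in\sigma(W_{1/4})$ satisfy $\mathrm P_i(B_i)\ge\frac12$. Put*
$$
M=\sum_{i\in I}a_iX^i_{1/16}\,v_iv_i^\top,\qquad\tilde M=\sum_{i\in I}a_iX^i_{1/4}1_{B_i}\,v_iv_i^\top .
$$
*Then $\mathrm E\|M\|^2\le64\,\mathrm E\|\tilde M\|^2$.*

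*Proof.* Write $x=W_{1/16}$, $y=W_{1/4}$, and $G=(\mathrm E[M^2\mid y])^{1/2}$. The same $G$ results if $\mathrm E$ is replaced by any $\mathrm E_i$.

Fix $i\in I$ and let
$$
m_i=\mathrm E_i[1_{B_i}v_i^\top Gv_i],\qquad B=B_i\cap\{v_i^\top Gv_i\le4m_i\}.
$$
Then $B\in\sigma(y)$, and $\mathrm P_i(B)\ge\frac14$ by Markov's inequality. The function $\psi=\mathrm P_i(B\mid x)$ is positive, and (4.1) gives
$$
\mathrm E_i[1_B\psi^{-2}]=\mathrm E_i[\psi^{-1}]\le\mathrm P_i(B)^{-2}.\tag{4.2}
$$

The conditional Cauchy–Schwarz inequality, applied to $\psi^{-1}Mz$ for each vector $z$, shows that on $B$
$$
\big(\mathrm E_i[\psi^{-1}M\mid y]\big)^2\preceq\mathrm E_i[\psi^{-2}\mid y]\,G^2 .
$$
Taking square roots, we get $\mathrm E_i[\psi^{-1}M\mid y]\preceq\mathrm E_i[\psi^{-2}\mid y]^{1/2}G$ on $B$. Since $M$ is a function of $x$, this and (4.2) yield
$$
\begin{aligned}
\mathrm E_i[v_i^\top Mv_i]&=\mathrm E_i[1_B\psi^{-1}v_i^\top Mv_i]\\
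&\le4m_i\,\mathrm E_i\big[1_B\,\mathrm E_i[\psi^{-2}\mid y]^{1/2}\big]\\
&\le4m_i\,\mathrm P_i(B)^{-1/2}\le8m_i .
\end{aligned}
$$
Multiply by $a_i$ and sum over $I$ to obtain $\mathrm E\operatorname{tr}M^2\le8\,\mathrm E\operatorname{tr}(G\tilde M)$. Because $\mathrm E\|G\|^2=\mathrm E\|M\|^2<\infty$, the Cauchy–Schwarz inequality finishes the proof. ∎

### 4.2. Proof of Theorem 4.1

By Lemma 4.1, $\mathrm E(1-Z_1)_+\le C\varepsilon$. Since $\mathrm EZ_1\le1$, also $\mathrm E(Z_1-1)_+\le C\varepsilon$. This proves (i), and (ii) now follows from Lemma 4.2.

We prove (iii) in three steps. We work with the Hessian of $Z$ because its summands are positive semidefinite, so deleting some of them can only decrease it.

*Step 1: a weighted Hessian is small.* As a function of $W_s$, the variable $Z_s$ has gradient and Hessian
$$
N_s=\sum_ia_iX^i_sv_i,\qquad H_s=\sum_ia_iX^i_sv_iv_i^\top .
$$
Let $\alpha=8\varepsilon$ and $\varphi_s=\exp\{(1-Z_s)/\alpha\}$. By Jensen's inequality and Lemma 4.1, $\mathrm E\varphi_s^2\le\mathrm E\varphi_1^2\le C$. Since $\varphi$ is bounded, Itô's formula gives
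$$
\int_0^1\mathrm E[\varphi_s|N_s|^2]\,ds=2\alpha^2(\mathrm E\varphi_1-\varphi_0)\le C\alpha^2 .
$$
Fix $s\in[\frac12,1]$ with $\mathrm E[\varphi_s|N_s|^2]\le C\alpha^2$. Differentiating $\varphi_s$ twice with respect to $W_s$, we find
$$
\varphi_sH_s=\alpha^{-1}\varphi_sN_sN_s^\top-\alpha\nabla^2\varphi_s.\tag{4.3}
$$

Let $\xi=(W_s-W_{1/4})/\sqrt{s-1/4}$. Gaussian integration by parts gives
$$
\mathrm E[\nabla^2\varphi_s\mid\mathcal F_{1/4}]=(s-\tfrac14)^{-1}\,\mathrm E[\varphi_s(\xi\xi^\top-\mathrm{Id})\mid\mathcal F_{1/4}].
$$
For a symmetric matrix $R$ with $\|R\|=1$, the variance of $\xi^\top R\xi$ is $2$. Testing against such matrices shows that
$$
\|\mathrm E[\nabla^2\varphi_s\mid\mathcal F_{1/4}]\|\le4\sqrt2\,\mathrm E[\varphi_s^2\mid\mathcal F_{1/4}]^{1/2}.
$$
By (4.3), the matrix $\hat M=\mathrm E[\varphi_sH_s\mid\mathcal F_{1/4}]$ therefore satisfies $\mathrm E\|\hat M\|\le C\varepsilon$. By Bayes' formula,
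$$
\hat M=\sum_ia_iX^i_{1/4}\,w_i\,v_iv_i^\top,\qquad w_i=\mathrm E_i[\varphi_s\mid\mathcal F_{1/4}].
$$
Both $\hat M$ and $w_i$ are functions of $W_{1/4}$.

*Step 2: deleting indices.* We have $\mathrm E\|\hat M\|\le C\varepsilon$ and $\mathrm E(Z_s-1)_+\le C\varepsilon$. So there is a universal constant $C_1$ for which the event
$$
D=\{\|\hat M\|>C_1\varepsilon\}\cup\{\varphi_s<e^{-C_1}\}
$$
has probability at most $\frac1{16}$. Let $I=\{i:\mathrm P_i(D)\le\frac14\}$. By (ii), $a(I^c)\le C\varepsilon$.

For $i\in I$ define
$$
B_i=\{\|\hat M\|\le C_1\varepsilon,\ w_i\ge\tfrac12e^{-C_1}\}.
$$
This event contains $\{\mathrm P_i(D\mid\mathcal F_{1/4})\le\frac12\}$, so $\mathrm P_i(B_i)\ge\frac12$ by Markov's inequality. In the notation of Lemma 4.3,
$$
0\preceq\tilde M\preceq2e^{C_1}\hat M\,1_{\{\|\hat M\|\le C_1\varepsilon\}}.
$$
Hence $\|\tilde M\|\le C\varepsilon$, and the lemma gives $\|\mathrm EM\|^2\le\mathrm E\|M\|^2\le C\varepsilon^2$. Written out, this says that
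$$
\sum_{i,j\in I}a_ia_j(v_i\cdot v_j)^2\big(1+e^{v_i\cdot v_j/16}\big)\le C\varepsilon^2.\tag{4.4}
$$

*Step 3: the linear part.* Let $J\subset I$ and $\nu=\sum_{i\in J}a_iv_i$. Write
$$
Z^J_{1/16}=a(J)+\nu\cdot W_{1/16}+\Phi .
$$
Then $\Phi$ is orthogonal to the constants and to $W_{1/16}$. Since $0\le e^u-1-u\le u^2(1+e^u)$ for all real $u$, (4.4) gives
$$
\mathrm E\Phi^2=\sum_{i,j\in J}a_ia_j\Big(e^{v_i\cdot v_j/16}-1-\frac{v_i\cdot v_j}{16}\Big)\le C\varepsilon^2 .
$$
By the martingale property and (i),
$$
\mathrm E|Z^J_{1/16}-a(J)|\le\mathrm E|Z_1-\mathrm EZ_1|+2a(J^c)\le C\varepsilon+2a(J^c).
$$
It follows that $|\nu|\le C\,\mathrm E|\nu\cdot W_{1/16}|\le C(\varepsilon+a(J^c))$. The sum in (iii) equals $|\nu|^2/16+\mathrm E\Phi^2$, so the proof is complete. ∎

## 5. The lower bound for arbitrary strategies

### 5.1. Small costs

Let $\Theta_t=\sum_{0<\tau_n\le t}\|h_{\tau_n}-h_{\tau_n-}\|_1$ be the turnover. We show that a strategy can follow Merton's portfolio with little trading only if $q$ is small.

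**Proposition 5.1.** *There are universal constants $\varepsilon_0,C_0>0$ with the following property. Let $T>0$ and $0<\varepsilon\le\varepsilon_0$. Suppose that some strategy with deterministic $h_0$ satisfies*
$$
\mathrm E\int_0^Th_s^\top Ah_s\,ds\le\varepsilon^2\qquad\text{and}\qquad\mathrm P(\Theta_T>\varepsilon)\le\tfrac1{32}.
$$
*Then $q(T/32)\le C_0\varepsilon^2$.*

*Proof.* By Brownian scaling we may take $T=1$.

*Step 1: comparison with buy-and-hold.* By (2.1), (2.2), and Doob's inequality, $\mathrm E\sup_{s\le1}|\log U_s|\le3\varepsilon$. Let
$$
\zeta=\inf\{s\le1:|\log U_s|\ge96\varepsilon\ \text{ or }\ \Theta_s>\varepsilon\},\qquad\inf\emptyset=\infty .
$$
Then $\mathrm P(\zeta\le1)\le\frac1{16}$. Take $\varepsilon_0\le1/192$. For $s\le1$ with $s<\zeta$, we then have $U_s\le2$ and $|U_s-1|\le192\varepsilon$.

Define $\theta^i_s$ by
$$
U_sh^i_s=\theta^i_se^{-\delta_is}X^i_s .
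$$
The process $\theta$ starts at $h_0$ and is constant between trades. At a trading time $\tau$,
$$
\sum_i|\theta^i_\tau-\theta^i_{\tau-}|\,e^{-\delta_i\tau}X^i_\tau=U_\tau\|h_\tau-h_{\tau-}\|_1 .
$$
Summed over the trades in $(0,1]$ that occur strictly before $\zeta$, the right-hand side is at most $2\varepsilon$. Let $\Xi^i$ be the sum of $|\theta^i_\tau-\theta^i_{\tau-}|$ over these trades. Optional sampling for the supermartingales $e^{-\delta_is}X^i_s$ gives
$$
\sum_ie^{-\delta_i}\mathrm E_i\Xi^i=\mathrm E\sum_i\Xi^ie^{-\delta_i}X^i_1\le2\varepsilon.\tag{5.1}
$$

Put $a_i=h^i_0e^{-\delta_i}$ and $Z_1=\sum_ia_iX^i_1$. On $\{\zeta=\infty\}$ we have $|Z_1-U_1|\le\sum_i\Xi^ie^{-\delta_i}X^i_1$. By (5.1) and Markov's inequality,
$$
\mathrm P(|Z_1-1|\ge208\varepsilon)\le\tfrac1{16}+\tfrac18<\tfrac14 .
$$
So Theorem 4.1 applies with $208\varepsilon$ in place of $\varepsilon$. Let $I$ be the set that it provides.

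*Step 2: the drifts.* Let $J$ consist of those $i\in I$ for which
$$
\delta_i\le1,\qquad\mathrm P_i(\zeta\le1)\le\tfrac14,\qquad\mathrm P_i(\Xi^i>h^i_0/2)\le\tfrac14 .
$$
Each condition excludes $a$-mass at most $C\varepsilon$:

- For the first, $\delta_i>1$ implies $a_i\le h^i_0-a_i$, and we use Theorem 4.1(i).
- For the second, we use Theorem 4.1(ii).
- If the third fails, then $\mathrm E_i\Xi^i\ge h^i_0/8$, and we use (5.1).

Therefore $a(J^c)\le C\varepsilon$ and $a(J)\ge1-C\varepsilon$. Choose $\varepsilon_0$ so small that $a(J)\ge\frac12$.

Let $i\in J$. With $\mathrm P_i$-probability at least $\frac12$, we have $\zeta=\infty$ and $\theta^i_s\ge h^i_0/2$ for all $s\le1$. Using $h^\top Ah\ge2\delta(h)$, and $U_s\le2$ before $\zeta$, we obtain
$$
\varepsilon^2\ge\sum_i\delta_ie^{-\delta_i}\int_0^1\mathrm E_i[\theta^i_s1_{\{s<\zeta\}}]\,ds\ge\frac14\sum_{i\in J}a_i\delta_i.\tag{5.2}
$$

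*Step 3: a portfolio of small energy.* Let $p_i=a_i1_{\{i\in J\}}/a(J)$. By the Cauchy–Schwarz inequality,
$$
q_p(\tfrac1{32})\le\frac12\log\sum_{i,j}p_ip_je^{v_i\cdot v_j/16}+\log\sum_ip_ie^{\delta_i/16}.
$$
The first term is at most $C\varepsilon^2$ by Theorem 4.1(iii). So is the second, by (5.2) and the bound $e^{\delta_i/16}\le1+\delta_i$ for $i\in J$. ∎

### 5.2. Large costs

When all $\delta_i$ vanish, the next lemma is the left inequality in [22, Theorem 2]. We give a proof that includes the drifts.

**Lemma 5.1.** *Let $h\in\Delta$, $t>0$, and $Z=\sum_ih^ie^{-4\delta_it}X^i_{4t}$. Then $\mathrm E\sqrt Z\le e^{-q(t)/2}$.*

*Proof.* Let $p$ attain $q=q(t)$. The first-order condition for the minimum is $\sum_jp_je^{tA_{ij}}\ge e^q$ for every $i$. Thus $f=\sum_jp_je^{\delta_jt}X^j_t$ satisfies
$$
\mathrm Ef^2=e^q,\qquad\mathrm E_if\ge e^{q-\delta_it}.
$$
Put $G=\mathrm E[f^2\mid W_{4t}]$. By (4.1), $\mathrm E_i[1/G]\le e^{2\delta_it-2q}$. Hence $\mathrm E[Z/G]\le e^{-2q}$, and
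$$
(\mathrm E\sqrt Z)^2\le\mathrm EG\cdot\mathrm E[Z/G]\le e^{-q}.\qquad∎
$$

**Proposition 5.2.** *If $x=\max\{K,\underline\kappa/2\}\ge3$, then $\ell\ge\Lambda(x)/16$.*

*Proof.* Let $T=4t_x$, and take any strategy with $V_0=1$ and deterministic $h_0=h$. Let $Z$ be as in Lemma 5.1 with $t=t_x$. We claim that
$$
V_T/V^*_T\le Z+R\qquad\text{for some }R\ge0\text{ with }\mathrm ER\le e^{-x}.\tag{5.3}
$$

Suppose that $x=K$. Without a trade, $V_T/V^*_T=Z$. With at least one trade, $V_T/V^*_T\le e^{-K}U_T$. Since $\mathrm EU_T\le1$, we may take $R=e^{-K}U_T$.

Suppose that $x=\underline\kappa/2$. Define the numbers of units $\vartheta^i_s$ by $Y^i_s/V^*_s=\vartheta^i_se^{-\delta_is}X^i_s$, and put
$$
R_s=\sum_i\big((\vartheta^i_s-h^i)_++e^{-x}\min\{\vartheta^i_s,h^i\}\big)e^{-\delta_is}X^i_s .
$$
The bracket has slope between $e^{-x}$ and $1$ as a function of $\vartheta^i_s$. By Lemma 2.1(iii), no trade increases $R_s$. Between trades it is a nonnegative supermartingale. Hence $\mathrm ER_T\le R_0=e^{-x}$, and $R=R_T$ satisfies (5.3).

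By (5.3) and Lemma 5.1, $\mathrm E\sqrt{V_T/V^*_T}\le2e^{-x/2}$. Jensen's inequality gives $\mathrm EL_T\ge x-2\log2\ge x/2$. By Lemma 2.2 and (2.4), $\ell\ge x/(8t_x)\ge\Lambda(x)/16$. ∎

### 5.3. Completion of the proof of Theorem 2.1

We first prove (b). Let $x_0=\min\{4,2C_0\varepsilon_0^2\}$ and suppose that $x\le x_0$. Set
$$
\varepsilon=\sqrt{x/(2C_0)},\qquad T=32t_x .
$$
Then $q(T/32)=x>C_0\varepsilon^2$. So every strategy with deterministic $h_0$ violates one of the two hypotheses of Proposition 5.1. By Lemma 2.1(ii),
$$
\mathrm EL_T\ge\min\Big\{\frac{\varepsilon^2}2,\ \frac1{32}\Big(K+\frac{\hat\kappa\varepsilon}8\Big)\Big\}\ge c\min\{x,K+\hat\kappa\sqrt x\}.
$$
Lemma 2.2 and (2.4) now give (b) for $x\le x_0$.

The case $x_0<x\le4$ follows from the case $x=x_0$. Indeed, $\Lambda(x)\le(4/x_0)\Lambda(x_0)$, and $(K+\hat\kappa\sqrt x)/x$ is nonincreasing in $x$.

It remains to prove the lower bound in (2.5). Put $y=K+\min\{\underline\kappa,\underline\kappa^2\}$; we may assume that $y>0$.

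If $\max\{K,\underline\kappa/2\}\ge3$, note that $y\le3\max\{K,\underline\kappa/2\}$. Proposition 5.2 and (2.3) give the bound.

Otherwise let $x=K+\hat\kappa^2$. Then $0<x\le4$, $K+\hat\kappa\sqrt x\ge x$, and $y\le6x$. So (b) and (2.3) give the bound. ∎

## 6. An example and sharpness

**Example 6.1.** Take $d\ge2$ independent stocks with volatilities $s_i>0$ and a common expected return $b\ge r+\min_is_i^2$. Put $\bar s^2=1/\sum_is_i^{-2}$. Merton's weights are $\pi_i=\bar s^2/s_i^2$, with nothing in the bond. For $i,j\ge1$,
$$
A_{ij}=s_i^21_{\{i=j\}}-\bar s^2,\qquad A_{0j}=b-r-\bar s^2 .
$$
The first-order conditions of the quadratic program are satisfied by
$$
p_0=0,\qquad p_i\propto\frac1{e^{s_i^2t}-1}.
$$
Thus the calendar strategy holds exponentially little of any stock whose variance over one period is large. The corresponding value is
$$
q(t)=\log\Big(1+\Big(\sum_i\frac1{e^{s_i^2t}-1}\Big)^{-1}\Big)-\bar s^2t .
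$$

Now let all $s_i=s$ and all $\kappa_i=\kappa$. With $u=s^2t$,
$$
q=\log\Big(1+\frac{e^u-1}d\Big)-\frac ud .
$$
For $u\le1+\log d$, the second derivative in $u$ is $\asymp e^u/d$, so $q\asymp(e^u-1-u)/d$. For larger $u$, the first derivative is $\asymp1$. By (2.4),
$$
\Lambda(x)\asymp\frac{s^2x}{x+\log(1+\sqrt{xd})}.\tag{6.1}
$$

For $K>0$ and $\kappa\le K$, Corollary 2.1 gives, uniformly in $K$ and $d$,
$$
\ell\asymp\frac{s^2K}{K+\log(1+\sqrt{Kd})}.
$$
This is the square-root law $s^2\sqrt{K/d}$ while $Kd\le1$. For $1/d\ll K\le1$ it is much larger than that law predicts.

Similarly, (2.5) and Theorem 2.1(b) with $x=1$ give
$$
\ell\asymp\frac{s^2(K+\kappa)}{\log d}\qquad\text{if }d^{-1/2}\le K+\kappa\le1,\tag{6.2}
$$
whatever the ratio of the two costs.

**Proposition 6.1.** *Let $K=0$ and $\kappa_i=\kappa$, and let $y=y(\kappa)>0$. As $\kappa\to0$, the following statements hold.*

(i) *If $y/\kappa\to0$, there are markets in which $\ell/\Lambda(y)\to\infty$.*

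(ii) *If $y/\kappa^2\to\infty$, there are markets in which $\ell/\Lambda(y)\to0$.*

*Proof.* For (i), take $d\ge y^{-2}$ in (6.1) and (6.2). Then $\ell/\Lambda(y)\asymp\kappa/y$.

For (ii), we may assume that $y\le\frac14$, because $\Lambda$ is nondecreasing. Put $\beta=\sqrt y$, and take one stock with volatility $1$ and excess return $\beta$. Then
$$
\pi=(1-\beta,\beta),\qquad v_0=-\beta,\qquad v_1=1-\beta,\qquad\delta_0=\delta_1=0,
$$
$$
e^{q_p(t)}=\sum_{k\ge0}\frac{t^k}{k!}\big(p_0v_0^k+p_1v_1^k\big)^2 .
$$
The terms $k=1,2$ show that $q(1)\ge c\beta^2$. Hence $\Lambda(y)\ge\min\{y,q(1)\}\ge c\beta^2$.

For $p=\pi$ the term $k=1$ vanishes, so $q_\pi(t)\le C\beta^2t^2$ for $t\le1$. Rebalance to $\pi$ with period $t\le1$. The expected weight of the stock just before a trade is at most $C\beta$, so the expected cost of a trade is at most $C\kappa\beta$. Lemma 3.1 gives
$$
\ell\le C(\beta^2t+\kappa\beta/t).
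$$
With $t=\sqrt{\kappa/\beta}$ we obtain $\ell/\Lambda(y)\le C(\kappa^2/y)^{1/4}\to0$. ∎

## References

[1] Altarovici, A., Muhle-Karbe, J. and Soner, H. M. (2015). Asymptotics for fixed transaction costs. *Finance Stoch.* **19**, 363–414.

[2] Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170–176.

[3] Ando, M. and Fukasawa, M. (2023). When to efficiently rebalance a portfolio. Preprint, arXiv:2308.08745.

[4] Atkinson, C. and Wilmott, P. (1995). Portfolio management with transaction costs: an asymptotic analysis of the Morton and Pliska model. *Math. Finance* **5**, 357–367.

[5] Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* **180**, 225–234.

[6] Christensen, S. and Wittlinger, M. (2012). Optimal relaxed portfolio strategies for growth rate maximization problems with transaction costs. Preprint, arXiv:1209.0305.

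[7] Ekren, I., Liu, R. and Muhle-Karbe, J. (2018). Optimal rebalancing frequencies for multidimensional portfolios. *Math. Financ. Econ.* **12**, 165–191.

[8] Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems* (Lecture Notes Control Inf. Sci. **69**), Springer, Berlin, pp. 156–163.

[9] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

[10] Irle, A. and Sass, J. (2006). Optimal portfolio policies under fixed and proportional transaction costs. *Adv. Appl. Prob.* **38**, 916–942.

[11] Jung, J. and Gao, C. (2026). Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. Preprint, arXiv:2602.03202.

[12] Lee, J. and Ma, C. (2026). Dimension-free comparison inequalities between $f$-divergences for Gaussian location mixtures. Preprint, arXiv:2610.25070.

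[13] Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Prob. Statist.* **49**, 885–899.

[14] Leinster, T. and Meckes, M. W. (2016). Maximizing diversity in biology and beyond. *Entropy* **18**, 88.

[15] Merton, R. C. (1971). Optimum consumption and portfolio rules in a continuous-time model. *J. Econom. Theory* **3**, 373–413.

[16] Morton, A. J. and Pliska, S. R. (1995). Optimal portfolio management with fixed transaction costs. *Math. Finance* **5**, 337–356.

[17] Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. *Ann. Prob.* **46**, 1441–1454.

[18] Possamaï, D., Soner, H. M. and Touzi, N. (2015). Homogenization and asymptotics for small transaction costs: the multidimensional case. *Commun. Partial Differential Equat.* **40**, 2005–2046.

[19] Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**, 335–343.

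[20] Rogers, L. C. G. (2001). The relaxed investor and parameter uncertainty. *Finance Stoch.* **5**, 131–154.

[21] Tamura, T. (2008). Maximization of the long-term growth rate for a portfolio with fixed and proportional transaction costs. *Adv. Appl. Prob.* **40**, 673–695.

[22] Zheng, Z. and Wang, Y. (2026). Adaptive minimax detection of heterogeneous Gaussian blocks. Preprint, arXiv:2612.47594.
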